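# The Price of Stopping in Parameter-free Stochastic Optimization of Convex and Variationally Coherent Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free algorithms minimize a function on $\mathbb R^d$ from noisy gradients without knowing the distance to the minimizer, but their guarantees do not tell the user when to stop. We give an algorithm that stops by itself, and we determine what this costs. Let the stochastic gradients have $L^p$ norm at most $G$, where $1<p\le\infty$, and let $q=p/(p-1)$. Suppose the $\epsilon$-optimal set of a convex function has diameter $D$ and Gaussian mean width $\omega$, both unknown. The algorithm halts after $\widetilde O((GD/\epsilon)^2+(G\omega/\epsilon)^q)$ queries with a point that is $\epsilon$-optimal with high probability. We prove a lower bound for each individual convex function, which matches up to logarithms whenever this set is roughly ellipsoidal. On variationally coherent functions, which need not be convex, the algorithm returns a valid confidence interval of prescribed length for any coordinate of the global minimizer, at a cost that is minimax optimal up to logarithms.

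## 1 Introduction

We study the minimization of $F:\mathbb R^d\to\mathbb R$ from stochastic gradients when nothing is known about the location of the minimizer $x^*$. Orabona and Pál (2021) gave one algorithm with two guarantees for this problem. Its iterates converge almost surely on every variationally coherent function. On convex functions, its error after $T$ steps is close to $G\|x^*-x_0\|/\sqrt T$.

The user can evaluate neither guarantee. The first has no rate, and the second contains the very distance that was assumed unknown. So one parameter is still left to tune: the number of iterations.

It is not obvious that this parameter can be removed. To stop, an algorithm must rule out a long, shallow valley leading to a much better point. The valley may point in any direction, and its slope may be far below the noise level.

In this paper, we construct a valid stopping rule and prove lower bounds for all such rules. The cost depends on the shape of the $\epsilon$-optimal set and on the tails of the noise. For a ball of diameter $D$, with $N=GD/\epsilon$, the number of queries is as follows, up to logarithms.

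| Stochastic gradients | Sufficient if $D$ and $\lVert x^*-x_0\rVert$ are known | Necessary and sufficient otherwise |
|---|---|---|
| bounded | $N^2$ | $N^2+\sqrt d\,N$ |
| bounded second moment | $N^2$ | $d\,N^2$ |
| bounded $p$-th moment | $N^{\max\{2,q\}}$ | $N^2+(\sqrt d\,N)^q$ |

With bounded gradients, stopping is thus essentially free once $N^2\ge d$, and it can take far fewer than $d$ queries. With only a second moment bound it costs a factor of $d$. The same bounds govern confidence intervals for the minimizer of a variationally coherent function. As a consequence, the asymptotic theorem of Orabona and Pál can be equipped with computable error bars.

Our main tool is a power iteration whose steps are runs of Stochastic Gradient Descent (SGD) on linearly tilted copies of $F$. The next tilt combines the uncancelled part of the current one with a random combination of the observed gradients.

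Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the algorithm and the theorems. Sections 5 and 6 analyze a single run and the stopping test. Section 7 proves the theorems, and Section 8 lists what remains open. Three standard lemmas are proved in the appendices.

## 2 Related Work

Variational coherence was studied by Zhou et al. (2020) and, in a close form, by Bottou (1998). Their convergence theorems, like that of Orabona and Pál (2021), give no rule for stopping. For convex functions, parameter-free rates go back to online learning (McMahan and Orabona, 2014), and Carmon and Hinder (2024) determined the price of not knowing $\|x^*-x_0\|$ at a fixed budget. We fix the accuracy and let the algorithm choose the budget.

Accuracy certificates (Nemirovski et al., 2010) and their stochastic versions (Lan et al., 2012) minimize a linear model over a bounded domain. Aolaritei and Jordan (2025) built anytime-valid stopping rules for SGD. Their convex certificate is observable when a bound on the distance from the iterates to $x^*$ is known. See also Aolaritei et al. (2026). Takatsu and Kuchibhotla (2025) construct honest confidence sets for minimizers from a data sample, rather than from a gradient oracle.

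Zhu et al. (2016) introduced function-specific lower bounds and an algorithm that attains them in dimension one. They list fixed-precision procedures and the role of the dimension as directions for further work. Theorem 4(a) below is a fixed-confidence form of their two-point argument. To our knowledge, the upper bounds and the dimension-dependent lower bounds are new.

Several ingredients are borrowed. Random starts for the power method were analyzed by Kuczyński and Woźniakowski (1992), and its noisy version by Hardt and Price (2014). Allen-Zhu and Li (2018) use stochastic gradients to find negative curvature of smooth functions. Those analyses concern a matrix, whereas our functions need not have a Hessian. Restarts with halving radii are standard (Juditsky and Nesterov, 2014). Lemma 11 uses the betting inequality behind the key lemma of Orabona and Pál (2021). Our lower bounds hide a change of mean in a rare event (Bahadur and Savage, 1956; Carmon and Hinder, 2024) and hide a far point outside a convex body (Brieden et al., 2001).

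## 3 Problem Setup and Notation

**Problem Setup.** Fix $p\in(1,\infty]$ and $G>0$, and let $1/p+1/q=1$. The algorithm queries points $x_t$ and receives $g_t$ with
$$\mathbf E[g_t\mid\mathcal F_t]=\nabla F(x_t),\qquad \mathbf E[\|g_t\|^p\mid\mathcal F_t]\le G^p. \tag{1}$$
Here $\mathcal F_t$ contains everything that precedes the answer $g_t$. For $p=\infty$ the second condition means $\|g_t\|\le G$, which is the model of Orabona and Pál. The noise may depend on the query and on the past. Note that $\|\nabla F\|\le G$. Convex functions need not be differentiable, and $\nabla F$ then denotes a Borel selection of subgradients.

**Definition 1 (Variational coherence).** A continuously differentiable $F$ with a unique minimizer $x^*$ is *variationally coherent* if
$$h(x):=\langle\nabla F(x),x-x^*\rangle>0\quad\text{for all }x\ne x^*.$$

We use the same notation $h$ for a convex function with a chosen minimizer. In that case $h(x)\ge F(x)-F(x^*)\ge0$.

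An algorithm may be randomized. It halts after $\tau\le\infty$ queries and outputs $\hat x$.

**Definition 2 (Soundness).** An algorithm is *$(\epsilon,\delta)$-sound* if, for every convex $F$ and every oracle satisfying (1),
$$\Pr[\tau<\infty,\ F(\hat x)-\inf F>\epsilon]\le\delta.$$
It is *$(\rho,\delta)$-sound along a unit vector $\xi$* if, for every variationally coherent $F$ and every such oracle,
$$\Pr[\tau<\infty,\ |\langle\xi,\hat x-x^*\rangle|>\rho]\le\delta.$$

Requiring the first property only for functions that have a minimizer gives the same notion. Indeed, if $F$ has none, a finite execution on $F$ is also an execution on $\max\{F,c\}$ for all $c>\inf F$ that are small enough.

**Notation.** The closed Euclidean ball with center $a$ and radius $r$ is $\mathbb B(a,r)$, and $\gamma$ is a standard Gaussian vector. For convex $F$, let $K=\{x:F(x)\le\inf F+\epsilon\}$. When $K$ is nonempty and bounded, define
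$$D=\operatorname{diam}K,\qquad \omega=\mathbf E\sup_{x,y\in K}\langle\gamma,x-y\rangle,\qquad W=\max\{\|J\|_{\rm F}:\ c+J\,\mathbb B(0,1)\subseteq K\}.$$
The maximum is over centers $c$ and $d\times d$ matrices $J$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We have $D/2\le\omega\le\sqrt d\,D$.

## 4 Main Results

The algorithm makes a sequence of *attempts*. An attempt has integer parameters $m\ge2^{12}$ and $L\ge1$, and uses
$$n=mL,\qquad b=Gm^{-1/q},\qquad\theta=\max\{b,Gm^{-1/2}\},\qquad\lambda\ge2^{20}\theta\sqrt L.$$
The instruction "abort" ends the current attempt.

> **Algorithm 1: Run$(a,r,v)$**
> 1. Set $x_1=a$ and $\eta=2^{-12}r/(\theta n)$.
> 2. For $t=1,\dots,n$: query $x_t$, let $\ell_t$ be the projection of $g_t$ onto $\mathbb B(0,bm)$, and set $x_{t+1}=x_t-\eta(\ell_t-v)$. Abort if $\|x_{t+1}-a\|>r$.
> 3. Set $\bar x=\frac1n\sum_{t=1}^nx_t$ and $\bar\ell=\frac1n\sum_{t=1}^n\ell_t$. Abort if $\langle v,\bar x-a\rangle>10\lambda r$.

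We call $v$ the *tilt*. A *sketch* of a completed run is the vector
$$32\,Z_0(v-\bar\ell)+\frac{256}{\sqrt{mn}}\sum_{t=1}^nZ_t\ell_t,\tag{2}$$
where $Z_0,\dots,Z_n$ are fresh independent standard normal variables.

> **Algorithm 2: Test$(a,r,\xi)$**
>
> Set $w=0$ and repeat $L$ times:
> 1. Draw $\gamma$, and $U$ uniform on $[-1,1]$. Set $v=w+\lambda U\xi+512\,b\gamma$. Abort if $\|v\|>G$.
> 2. Execute Run$(a,r,v)$ and Run$(a,r,-v)$.
> 3. Draw a sketch of each run and let $w$ be their sum.

> **Algorithm 3: Self-stopping SGD**
>
> Input: $x_0$, $\delta\in(0,1)$, and either $\epsilon$ (*value mode*) or $\rho,\xi$ (*location mode*).
>
> For integers $i\ge12$ and $j\ge1$, put $m=2^i$ and $L=2i+j+\lceil\log_2(1/\delta)\rceil$. Go through the pairs $(i,j)$ in non-decreasing order of the *key* $i^2j^2mL^2$, making the following attempt for each.
> 1. In value mode, set $\lambda=2^{20}\theta\sqrt L$, $r=\epsilon/(100\lambda)$ and $\xi=0$. In location mode, set $\lambda=2^{20}\theta\sqrt L+2^{12}b\sqrt d$ and $r=\rho/1600$.
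> 2. Set $a=x_0$. For $l=j,\dots,1$, replace $a$ by the last iterate of Run$(a,2^lr,0)$.
> 3. Execute Test$(a,r,\xi)$.
> 4. Execute Run$(a,r,0)$, output its average $\bar x$, and halt.

The work per query is $O(d)$. Below, $\widetilde O(X)$ means at most $C_pX\ln^{C_p}(XR_0/\delta)$, where $C_p$ depends only on $p$. In value mode $R_0=2+\|x^*-x_0\|/D$, and in location mode $R_0=2+\|x^*-x_0\|/\rho$.

**Theorem 3 (Stopping on convex functions).** In value mode, Algorithm 3 is $(\epsilon,\delta)$-sound. If $F$ is convex and $K$ is nonempty and bounded, then for every oracle satisfying (1),
$$\mathbf E\tau=\widetilde O\left(\Big(\frac{GD}{\epsilon}\Big)^2+\Big(\frac{G\omega}{\epsilon}\Big)^q\right).$$

The dimension does not appear, even inside the logarithm. The next theorem applies even to an algorithm designed with the function $F$ in mind.

**Theorem 4 (Lower bound for each convex function).** Let $F$ be convex and $G/2$-Lipschitz, with $K$ nonempty and bounded. Let $\delta\le1/16$ and consider any $(\epsilon,\delta)$-sound algorithm.

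(a) If $N=GD/\epsilon\ge20$, there is an oracle for $F$ with $\|g_t\|\le G$ on which $\mathbf E\tau\ge\frac{N^2}{150}\ln\frac1{4\delta}$.

(b) Let $M=GW/\epsilon$ and $\nu=\sqrt{2\ln(8M^q)}$. If $M\ge5\nu$, then on the noiseless oracle for $F$,
$$\mathbf E\tau\ge\frac14\Big(\frac{M}{5\nu}\Big)^q.$$

If a side condition fails, the corresponding quantity $N$ or $M$ is bounded by a constant depending on $p$. Hence Theorem 3 is optimal at the individual function $F$, up to logarithms and for the worst oracle, in each of two situations:

- The set $K$ lies between an ellipsoid and a constant dilate of it. Then $\omega=O(W)$, because $\mathbf E\|J^\top\gamma\|\le\|J\|_{\rm F}$.
- The gradients are bounded and $N^2\ge d$. Then the first term dominates, whatever the shape of $K$.

For example, if $F$ has a positive definite Hessian $H$ at $x^*$, then for all small $\epsilon$ the cost of stopping is, up to logarithms,
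$$\frac{G^2\|H^{-1}\|}{\epsilon}+\Big(\frac{G^2\operatorname{tr}H^{-1}}{\epsilon}\Big)^{q/2}.$$

For variationally coherent $F$, put $\rho_0=\rho/16000$ and define the *margin*
$$\mu=\min\Big\{\frac{h(x)}{\|x-x^*\|}:\ \rho_0\le\|x-x^*\|\le\rho+12\|x^*-x_0\|\Big\}.$$
It is positive by compactness, and it is not given to the algorithm.

**Theorem 5 (Stopping on variationally coherent functions).** In location mode, Algorithm 3 is $(\rho,\delta)$-sound along $\xi$. For every variationally coherent $F$ and every oracle satisfying (1),
$$\mathbf E\tau=\widetilde O\left(\Big(\frac G\mu\Big)^2+\Big(\frac{\sqrt d\,G}{\mu}\Big)^q\right).$$

**Theorem 6 (Matching lower bound).** Let $0<\mu_0\le G/12$ and $\delta\le1/16$. The function $F_0(x)=\mu_0\sqrt{\rho_0^2+\|x\|^2}$ has margin between $\mu_0/\sqrt2$ and $\mu_0$. For any algorithm that is $(\rho,\delta)$-sound along $\xi$, some oracle for $F_0$ gives
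$$\mathbf E\tau\ge\max\left\{\frac{G^2}{24\mu_0^2},\ \frac14\Big(\frac{\sqrt d\,G}{6\sqrt q\,\mu_0}\Big)^q\right\}\ln\frac1{4\delta}.$$

**Corollary 7 (Error bars for almost sure convergence).** Let $F$ be variationally coherent, and let $x_t\to x^*$ almost surely, as for the algorithm of Orabona and Pál. With one extra query per iteration, one can compute $R_t\in(0,\infty]$ such that $R_t\to0$ almost surely and
$$\Pr[\|x_t-x^*\|\le R_t\text{ for all }t]\ge1-\delta.$$

## 5 SGD with Tilted Gradients

This section concerns one execution of Run$(a,r,v)$ with $\|v\|\le G$. Probabilities are conditional on the history before the run. Comparison points may depend on that history. The first two lemmas are proved in Appendix A.

**Lemma 8 (Clipping).** We have $G\le\theta\sqrt m$ and
$$\|\ell_t\|\le bm,\qquad \mathbf E[\|\ell_t\|^2\mid\mathcal F_t]\le\theta^2m,\qquad\|\mathbf E[\ell_t\mid\mathcal F_t]-\nabla F(x_t)\|\le b.$$

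**Lemma 9 (Distance inequality).** Every step has length at most $2^{-11}r$. Fix $z\in\mathbb B(a,r)$. With probability at least $1-2e^{-L}$, for all $s\le t$ such that $x_t$ is computed,
$$\|x_t-z\|^2\le\|x_s-z\|^2-2\eta\sum_{k=s}^{t-1}\langle\nabla F(x_k)-v,x_k-z\rangle+\frac{r^2}{64}.\tag{3}$$
On this event, if all $n$ steps are made, then
$$\frac1n\sum_{t=1}^n\langle\nabla F(x_t)-v,x_t-z\rangle\le\lambda r.\tag{4}$$

**Lemma 10 (Confinement).** Suppose $\|a-x^*\|\le r/3$ and
$$\langle\nabla F(x)-v,x-x^*\rangle\ge\lambda r/10\quad\text{whenever }r/10\le\|x-x^*\|\le2r.$$
On the event of Lemma 9 for $z=x^*$, the iterates stay in $\mathbb B(a,r)$ and $\|x_{n+1}-x^*\|\le r/6$.

*Proof.* All queries are within $4r/3$ of $x^*$. Call a query *near* if it is within $r/10$ of $x^*$, and consider a computed iterate $x_t$.

If some earlier query is near, let $x_{s-1}$ be the last one. Then (3) gives
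$$\|x_t-x^*\|^2\le(1/10+2^{-11})^2r^2+r^2/64\le r^2/36.$$
Otherwise, (3) with $s=1$ gives
$$\|x_t-x^*\|^2\le r^2/9+r^2/64-(t-1)\eta\lambda r/5.$$
In both cases $\|x_t-x^*\|\le2r/3$, so $x_t\in\mathbb B(a,r)$. The second case is impossible for $t=n+1$, since $n\eta\lambda r/5\ge2^8r^2/5$. ∎

The next lemma is the central step. Suppose that no gradient in the ball points toward $z$. Then the component of the tilt along $z-a$ can be cancelled only by noise. But noise that is large enough to cancel it is itself visible in the observed gradients. The two terms of (2) cover these two cases.

**Lemma 11 (Amplification).** Let $z\in\mathbb R^d$ and $\beta\ge0$ satisfy $\langle\nabla F(x),x-z\rangle\ge\beta$ for all $x\in\mathbb B(a,r)$. Put $u=z-a$ and $A=\langle v,u\rangle+\beta$. Suppose that
$$\langle v,u\rangle\ge32b\|u\|\qquad\text{and}\qquad A\ge99\lambda r.$$
With probability at least $1-3e^{-L}$, either the run aborts or
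$$32^2\langle v-\bar\ell,u\rangle^2+\frac{256^2}{mn}\sum_{t=1}^n\langle\ell_t,u\rangle^2\ge(16A)^2.\tag{5}$$

*Proof.* Define
$$c_t=\langle\nabla F(x_t),x_t-a\rangle-\beta+b\|u\|,\qquad Y_t=c_t-\langle\ell_t,u\rangle,$$
with $Y_t=0$ after an abort. Before an abort, Lemma 8 gives
$$\mathbf E[Y_t\mid\mathcal F_t]\ge\langle\nabla F(x_t),x_t-z\rangle-\beta\ge0.$$
We have $\beta\le A$, $b\|u\|\le A/32$, $\theta r\le A/32$ and $\sqrt m\ge64$. Hence
$$|c_t|\le\theta\sqrt m\,r+A\le\frac{\sqrt m\,A}{16},\qquad|Y_t|\le|c_t|+bm\|u\|\le\frac{mA}{16}.$$

Let $\alpha=8/(mA)$, so that $|\alpha Y_t|\le1/2$. The products $\prod_t(1-\alpha Y_t)$ form a nonnegative supermartingale. The final product is therefore at most $e^L$ with probability at least $1-e^{-L}$. Since $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, on this event
$$-\sum_tY_t\le\frac{nA}8+\frac8{mA}\sum_tY_t^2.\tag{6}$$
Assume also the event of Lemma 9 with comparison point $a$, and assume that the run is completed.

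If $\sum_t\langle\ell_t,u\rangle^2\ge mnA^2/256$, then (5) holds. Otherwise $\sum_tY_t^2\le mnA^2/64$, and (6) gives $\frac1n\sum_tY_t\ge-A/4$. By (4) and the check in line 3 of Algorithm 1,
$$\frac1n\sum_t\langle\nabla F(x_t),x_t-a\rangle\le11\lambda r\le A/9.$$
Therefore
$$\langle v-\bar\ell,u\rangle=A+\frac1n\sum_tY_t-\frac1n\sum_t\langle\nabla F(x_t),x_t-a\rangle-b\|u\|\ge A\Big(1-\frac14-\frac19-\frac1{32}\Big)\ge\frac A2,$$
which again gives (5). ∎

## 6 The Stopping Test

The test *passes* if it does not abort. Probabilities in this section are conditional on the history before the test. The first lemma has no dependence on the distance to $z$, which is why no bound on the solution is needed.

**Lemma 12 (Wrong centers fail).** Suppose $\langle\nabla F(x),x-z\rangle\ge\beta$ on $\mathbb B(a,r)$, and that one of the following holds:

1. $\beta=99\lambda r$;
2. $\beta=0$ and $|\langle\xi,z-a\rangle|\ge1584\,r$.

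Then Test$(a,r,\xi)$ passes with probability at most $\sqrt m\,2^{-L}+3Le^{-L}$.

*Proof.* In both cases $u=z-a\neq0$. Let $v_k$ be the tilt of round $k$ and put $o_k=|\langle v_k,u\rangle|$. Let $\mathcal G_k$ be the history through the two runs of round $k-1$, before their sketches are drawn. For $k=1$ it is the history before the test.

Given $\mathcal G_k$, the variable $\langle v_k,u\rangle$ is the sum of $\lambda U\langle\xi,u\rangle$ and an independent centered Gaussian. The Gaussian has standard deviation $\sigma_k\ge512b\|u\|$. Put $s_k=\max\{\sigma_k,\lambda|\langle\xi,u\rangle|\}$. The conditional density of the sum is at most $1/(2s_k)$, so $\Pr[o_k\le ys_k\mid\mathcal G_k]\le y$ for all $y>0$. Consequently
$$\mathbf E\big[\sqrt{s_k/o_k}\mid\mathcal G_k\big]\le\int_0^1y^{-1/2}dy=2.$$
Setting $s_k/o_k=1$ for rounds that are not reached, we get $\mathbf E\prod_{k\le L}\sqrt{s_k/o_k}\le2^L$.

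We claim that, outside an event of probability $3Le^{-L}$, every completed round $k<L$ satisfies $s_{k+1}\ge16o_k$. There are three cases.

- If $o_k<32b\|u\|$, use $\sigma_{k+1}\ge512b\|u\|$.
- If $o_k+\beta<99\lambda r$, then condition 2 holds, and $s_{k+1}\ge1584\lambda r\ge16o_k$.
- Otherwise, Lemma 11 applies to the run whose tilt has inner product $o_k$ with $u$. The left side of (5) is the variance that its sketch contributes to $\sigma_{k+1}^2$.

Suppose the claim holds and the test passes. Since $\|v_L\|\le G$ and $s_1\ge512b\|u\|\ge16G\|u\|/m$,
$$G\|u\|\ge o_L\ge16^{L-1}s_1\prod_{k\le L}\frac{o_k}{s_k}\ge\frac{16^LG\|u\|}{m}\prod_{k\le L}\frac{o_k}{s_k}.$$
Thus $\prod_k\sqrt{s_k/o_k}\ge4^L/\sqrt m$. By Markov's inequality this has probability at most $\sqrt m\,2^{-L}$. ∎

For the test to pass, $F$ must withstand the isotropic part of the tilt. This is measured by
$$\Phi(y)=\sup_{\|x-x^*\|\le2r}\frac{|\langle y,x-x^*\rangle|}{\max\{h(x),\lambda r\}}.$$
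The function $\Phi$ is a seminorm with $\Phi(y)\le2\|y\|/\lambda$.

We use Gaussian concentration in the following form. A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean by $C\sqrt{2L}$ with probability at most $e^{-L}$.

**Lemma 13 (Good centers pass).** Suppose $\|a-x^*\|\le r/3$, $\ b\,\mathbf E\Phi(\gamma)\le2^{-11}$, and
$$h(x)\ge10\lambda\|x-x^*\|\quad\text{whenever }r/10\le\|x-x^*\|\le2r.$$
If $\|\xi\|\le1$, the test passes with probability at least $1-10Le^{-L}$.

*Proof.* Consider a round that starts with $\|w\|\le\lambda$. It suffices to show that, with probability at least $1-10e^{-L}$, the round is completed and ends with $\|w\|\le\lambda$.

Let $\zeta=512b\gamma$, so that $\|v-\zeta\|\le2\lambda$. Recall that $\lambda\ge2^{20}b\sqrt L$. By Gaussian concentration, outside an event of probability $3e^{-L}$,
$$\Phi(\zeta)\le\frac14+\frac{1024\,b\sqrt{2L}}\lambda\le\frac12,\qquad|\langle\zeta,a-x^*\rangle|\le\lambda r.$$
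Hence, for $\|x-x^*\|\le2r$,
$$|\langle v,x-x^*\rangle|\le2\lambda\|x-x^*\|+\tfrac12\max\{h(x),\lambda r\}.\tag{7}$$
On the annulus in the hypothesis we have $h(x)\ge\lambda r$, so the right side of (7) is at most $0.7h(x)$ there. Choosing $x-x^*$ of length $r$ and parallel to $v$ shows that $\|v\|\le G$. It also follows that Lemma 10 applies to both $v$ and $-v$. Outside a further event of probability $4e^{-L}$, both runs stay in the ball and satisfy (4) with $z=x^*$.

Next we verify line 3 of Algorithm 1 for the tilt $v$. The case of $-v$ is identical. Let $X=\langle v,\bar x-x^*\rangle$ and $\bar h=\frac1n\sum_th(x_t)$. By (4), $\bar h\le X+\lambda r$. By (7) and $h\ge0$,
$$X\le\tfrac83\lambda r+\tfrac12(\bar h+\lambda r).$$
So $X\le\frac{22}3\lambda r$, and $\langle v,\bar x-a\rangle\le X+\frac23\lambda r+\lambda r\le9\lambda r$.

It remains to bound the sketches. First, $\|v-\bar\ell\|=\|x_{n+1}-a\|/(\eta n)\le2^{12}\theta$. Second, the variables $V_t=\|\ell_t\|^2/(\theta m)^2$ lie in $[0,1]$ and have conditional mean at most $1/m$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbf E\exp(\sum_tV_t)\le e^{2L}$. Thus $\sum_t\|\ell_t\|^2\le3\theta^2mn$, except with probability $e^{-L}$ for each run.

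On these events, given the two runs, the new $w$ is a centered Gaussian vector with
$$\mathbf E\|w\|^2\le2(2^{34}+3\cdot2^{16})\theta^2\le2^{36}\theta^2.$$
So $\|w\|\le2^{18}\theta(1+\sqrt{2L})\le\lambda$, except with probability $e^{-L}$. The failure probabilities add up to $10e^{-L}$. ∎

## 7 Proofs of the Main Results

### 7.1 Proofs of Theorems 3 and 5

Every attempt has $L\ge26$, so $12Le^{-L}\le2^{-L}$. The bound in Lemma 12 is therefore at most $2^{i-L}\le\delta2^{-i-j}$. These numbers sum to at most $\delta$ over all attempts.

Call the attempt $(i,j)$ *adequate* if $\|x^*-x_0\|\le2^jr/3$, $\ b\,\mathbf E\Phi(\gamma)\le2^{-11}$, and
$$h(x)\ge10\lambda\|x-x^*\|\quad\text{whenever }r/10\le\|x-x^*\|\le2^{j+1}r.$$

**Lemma 14 (Expected number of queries).** Suppose $(i,j_0)$ is adequate for all $i\ge i_0$. Then $\mathbf E\tau\le4mL^6$, where $m$ and $L$ are the parameters of $(i_0,j_0)$.

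*Proof.* Consider an adequate attempt. By Lemma 10, the run of radius $2^lr$ in line 2 turns $\|a-x^*\|\le2^lr/3$ into $\|a-x^*\|\le2^{l-1}r/3$. Lemma 13 then applies to line 3, and Lemma 10 to line 4. Whatever the past, the attempt aborts with probability at most $(2j+10L+2)e^{-L}\le2^{-26}$.

Any attempt makes at most $(j+2L+1)n\le3mL^2$ queries. So all attempts with key at most $k$ together make at most $3k\sum_{i\ge12,j\ge1}(ij)^{-2}\le3k$ queries. Raising $i$ by one multiplies the key by at most 3. If $k_0\le mL^6$ is the key of $(i_0,j_0)$, then
$$\mathbf E\tau\le\sum_{l\ge0}2^{-26l}\,3^{l+1}k_0\le4k_0.\qquad∎$$

*Proof of Theorem 3.* To prove soundness, condition on the history before the test of an attempt. Let $z_0$ minimize $F$ on $\mathbb B(a,r)$.

If $F(z_0)-\inf F>99\lambda r$, choose $z$ with $F(z)\le F(z_0)-99\lambda r$. By convexity, $\langle\nabla F(x),x-z\rangle\ge99\lambda r$ on the ball. By Lemma 12, the attempt produces an output with probability at most $\delta2^{-i-j}$.

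Otherwise, apply (4) to the final run with comparison point $z_0$. Except with probability $2e^{-L}\le\delta2^{-i-j}$, any output satisfies
$$F(\bar x)\le F(z_0)+\lambda r\le\inf F+100\lambda r=\inf F+\epsilon.$$
Summing over attempts proves soundness.

Now let $K$ be nonempty and bounded, so that a minimizer $x^*$ exists. For any $x$, put $y=\epsilon/\max\{\epsilon,h(x)\}$. Convexity gives
$$F(x^*+y(x-x^*))-F(x^*)\le yh(x)\le\epsilon.$$
Hence
$$x-x^*\in\max\{1,h(x)/\epsilon\}\,(K-x^*).$$
This has two consequences. First, $h(x)\ge\epsilon\|x-x^*\|/D$ whenever $\|x-x^*\|>D$. Second, $\mathbf E\Phi(\gamma)\le100\,\omega/\epsilon$, because $\lambda r=\epsilon/100$.

Let $j_0=\lceil\log_2R_0\rceil$. The attempt $(i,j_0)$ is adequate as soon as
$$\lambda<\frac{\epsilon}{1000D}\qquad\text{and}\qquad b\le\frac{2^{-18}\epsilon}{\omega},$$
since the first inequality gives $r>10D$ and $\epsilon/D\ge10\lambda$. With $N=GD/\epsilon$, both inequalities hold when
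$$m\ge C_p\big((\sqrt L\,N)^{\max\{2,q\}}+(G\omega/\epsilon)^q\big).$$
Now $N\le2G\omega/\epsilon$, and $L$ is linear in $i=\log_2m$. So this holds for all $i\ge i_0$, where $2^{i_0}=\widetilde O(N^2+(G\omega/\epsilon)^q)$. Lemma 14 finishes the proof. ∎

*Proof of Theorem 5.* An output lies in $\mathbb B(a,r)$, and $\rho=1600r$. So it can be wrong only if $|\langle\xi,x^*-a\rangle|\ge1584r$. In that case variational coherence lets us apply Lemma 12 with $z=x^*$ and $\beta=0$. Summing over attempts proves soundness.

Let $j_0$ be the least positive integer with $2^{j_0}r\ge3\|x^*-x_0\|$. Then $r/10=\rho_0$ and $2^{j_0+1}r\le\rho+12\|x^*-x_0\|$. Moreover,
$$b\,\mathbf E\Phi(\gamma)\le2b\sqrt d/\lambda\le2^{-11}.$$
So $(i,j_0)$ is adequate as soon as $10\lambda\le\mu$. This holds when
$$m\ge C_p\big((\sqrt L\,G/\mu)^{\max\{2,q\}}+(\sqrt d\,G/\mu)^q\big),$$
and Lemma 14 applies as before. ∎

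*Proof of Corollary 7.* Spend the extra queries in stages $k=1,2,\dots$. In stage $k$, run location mode for each coordinate, with accuracy $2^{-k}/\sqrt d$ and failure probability $\delta2^{-k}/d$. The stage ends almost surely. It yields a vector $y_k$ with $\Pr[\|y_k-x^*\|>2^{-k}]\le\delta2^{-k}$.

Let $R_t=\|x_t-y_k\|+2^{-k}$, where $k$ is the last completed stage, and let $R_t=\infty$ before stage 1 ends. A union bound gives coverage. The Borel–Cantelli lemma gives $y_k\to x^*$, and hence $R_t\to0$. ∎

### 7.2 Proof of Theorem 4

The oracles used for the lower bounds are memoryless: the answer at $x$ has a fixed law $P_x$. We may assume that $\mathbf E\tau<\infty$. The following form of the change-of-measure inequality (Kaufmann et al., 2016) is proved in Appendix B.

**Lemma 15 (Change of measure).** Let $E$ be the event that the algorithm halts with its output in a given Borel set. Suppose $E$ has probability at least $1/2$ under oracle $P$ and at most $\delta$ under oracle $P'$. Then
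$$\mathbf E_P\sum_{t\le\tau}\mathrm{KL}(P_{x_t}\|P'_{x_t})\ge\tfrac12\ln\tfrac1{4\delta}.$$

We shift the mean of an answer in two ways. Let $\|g\|\le G/2$.

- **Coin.** For a unit vector $u$, answer $g\pm\frac G2u$. A fair sign gives mean $g$. For $|\kappa|\le G/4$, a biased sign gives mean $g+\kappa u$. The divergence of the fair law relative to the biased one is $-\frac12\ln(1-4\kappa^2/G^2)\le3\kappa^2/G^2$.
- **Spike.** If $\pi=(2\|\Delta\|/G)^q\le1$, answer $g+\Delta/\pi$ with probability $\pi$, and $g$ otherwise. The mean is $g+\Delta$. The $L^p$ norm is at most $G/2+\|\Delta\|\pi^{-1/q}=G$. If $\Delta=0$, always answer $g$.

Write $F^*=\min F$. Suppose that a convex function $f\ge F^*$ satisfies $f(z_\pm)\le F^*+\epsilon$ at two distinct points $z_+,z_-$. Define
$$u=\frac{z_+-z_-}{\|z_+-z_-\|},\qquad\kappa=\frac{5\epsilon}{\|z_+-z_-\|},\qquad f_\pm=f\mp\kappa\langle u,\cdot\rangle.$$
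Then, for every $x$,
$$[f_+(x)-f_+(z_+)]+[f_-(x)-f_-(z_-)]\ge-2\epsilon+5\epsilon=3\epsilon.\tag{8}$$
So every output has error greater than $\epsilon$ for $f_+$ or for $f_-$.

*Proof of (a).* Take $f=F$ and points $z_\pm\in K$ at distance $D$. Then $\kappa=5G/N\le G/4$. Let $P$ be the fair coin oracle around $\nabla F$ in direction $u$. By (8), for one of $f_\pm$ the output under $P$ is wrong with probability at least $1/2$. That function has a biased coin oracle, with divergence at most $75/N^2$ per query. Soundness and Lemma 15 give the claim. ∎

*Proof of (b).* We stretch $K$ in a random direction, in a way that the algorithm is unlikely to notice.

Let $c+J\,\mathbb B(0,1)\subseteq K$ with $\|J\|_{\rm F}=W$. After multiplying $J$ on the right by an orthogonal matrix, we may assume that its columns are orthogonal. Draw $s$ uniformly from $\{\pm1\}^d$ and set $z_\pm=c\pm Js/\nu$. Then $\|z_+-z_-\|=2W/\nu$.

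Let $T_x(y)=F(x)+\langle\nabla F(x),y-x\rangle$. Call $x$ *blind* if $T_x(z_+)$ and $T_x(z_-)$ are both at most $F^*+\epsilon$. Since $T_x\le F^*+\epsilon$ on the ellipsoid,
$$T_x(c)+\|J^\top\nabla F(x)\|\le F^*+\epsilon.$$
So $x$ can fail to be blind only if $|\langle J^\top\nabla F(x),s\rangle|>\nu\|J^\top\nabla F(x)\|$. For fixed $x$, Hoeffding's inequality bounds the probability of this by $2e^{-\nu^2/2}=1/(4M^q)$.

Define
$$f=\max\Big\{F^*,\ \sup_{x\text{ blind}}T_x\Big\}.$$
This function is convex and $G/2$-Lipschitz. It satisfies $F^*\le f\le F$ and $f(z_\pm)\le F^*+\epsilon$. At a blind point $x$ we have $f(x)=T_x(x)$, so we may select $\nabla f(x)=\nabla F(x)$. Give $f_\pm$ the spike oracles around $\nabla f$, with $\Delta=\mp\kappa u$. Their spike probability is $\pi=(5\nu/M)^q\le1$.

Let $T=1/(2\pi)\le M^q/2$, and run the algorithm on the noiseless oracle for $F$. This execution is independent of $s$. So the probability that one of its first $\lfloor T\rfloor$ queries is not blind is at most $1/8$.

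Now fix $s$. Let $E_\pm$ be the event that this execution halts by time $T$, makes only blind queries, and has an output that is wrong for $f_\pm$. Run the algorithm with the same internal randomness on the oracle for $f_\pm$. Independently of that randomness, with probability at least $1-\pi T=1/2$, the first $\lfloor T\rfloor$ answers contain no spike. If this happens and $E_\pm$ holds, the two executions coincide. Soundness therefore gives $\Pr[E_\pm]\le2\delta$.

By (8), $\Pr[\tau\le T]\le1/8+4\delta\le1/2$. Hence $\mathbf E\tau\ge T/2=1/(4\pi)$. ∎

### 7.3 Proof of Theorem 6

The claim on the margin follows from $h(x)/\|x\|=\mu_0\|x\|/\sqrt{\rho_0^2+\|x\|^2}$. By rotation, take $\xi$ to be the first basis vector. All alternatives below are smooth, strictly convex and coercive, so they are variationally coherent.

*First term.* Let $P$ be the fair coin oracle around $\nabla F_0$ in direction $\xi$. Consider the alternative
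$$F_0(x)+2\mu_0\sqrt{\rho_0^2+(\langle\xi,x\rangle-R)^2}.$$
Its derivative along $\xi$ is negative when $\langle\xi,x\rangle\le R-\rho_0$. So the first coordinate of its minimizer exceeds $R-\rho_0$. For large $R$, the output under $P$ is wrong for this function with probability at least $1/2$. Its biased coin oracle has divergence at most $12\mu_0^2/G^2$ per query, and Lemma 15 gives the first bound.

*Second term.* Let $P$ be the noiseless oracle for $F_0$. For $u\in\{\pm1/\sqrt d\}^d$, let $\Pi_u$ be the projection onto $u^\perp$, and define
$$F_u(x)=\mu_0\sqrt{\rho_0^2+\|\Pi_ux\|^2}+\frac{\mu_0}{\sqrt d}\sqrt{\rho_0^2+(\langle u,x\rangle-R)^2}.$$
The minimizer is $Ru$, whose first coordinate is $\pm R/\sqrt d$. For large $R$ and each $u$, the output under $P$ is wrong for $F_u$ with probability at least $1/2$.

Let $\Delta_u=\nabla F_u-\nabla F_0$. Apply the inequality $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$ to $y=(\rho_0,x)$ and $y'=(\rho_0,\Pi_ux)$. This gives
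$$\|\Delta_u(x)\|\le\frac{2\mu_0|\langle u,x\rangle|}{\sqrt{\rho_0^2+\|x\|^2}}+\frac{\mu_0}{\sqrt d}\le3\mu_0.$$
The spike oracle for $F_u$ around $\nabla F_0$ thus has $\pi_u(x)=(2\|\Delta_u(x)\|/G)^q\le1/2$. The divergence at $x$ is $-\ln(1-\pi_u(x))\le2\pi_u(x)$.

For uniform $u$, Khintchine's inequality gives $(\mathbf E_u|\langle u,x\rangle|^q)^{1/q}\le\sqrt{q/d}\,\|x\|$. Hence, for every $x$,
$$\mathbf E_u\pi_u(x)\le\Big(\frac{6\sqrt q\,\mu_0}{\sqrt d\,G}\Big)^q.$$
The queries under $P$ do not depend on $u$. Averaging Lemma 15 over $u$ gives the second bound. ∎

## 8 Discussion of Limitations and Future Work

We have shown that the number of iterations can be removed from the inputs of a stochastic optimizer, on convex and on variationally coherent functions. Several questions remain.

**Constants and logarithms.** Our constants are far too large for practical use, and we have not optimized the logarithmic factors.

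**Optimality for general shapes.** Theorem 3 involves $\omega$ and Theorem 4 involves $W$. They agree up to constants for ellipsoids, but for a cube they differ by a factor of order $\sqrt d$. We do not know the function-specific cost in such cases when the second term dominates. Theorem 5 is optimal in the worst case for each margin, and we do not claim that it is optimal for each function.

**The need for a moment bound.** The algorithm takes $G$ and $p$ as inputs. Some such knowledge is necessary: for fixed $F$, the bound in Theorem 4(b) tends to infinity with $G$, although the observed gradients are exact. Orabona and Pál raised the question of removing their bounded-gradient assumption. For stopping, it can be weakened to any moment above the first, and our bounds quantify the resulting loss.

**Passive stopping.** Our test chooses its own queries. It would be useful to know how long a sound rule must wait if it may only watch the iterates of a fixed parameter-free algorithm.

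## Appendix A: Proofs for Section 5

*Proof of Lemma 8.* The bounds on $G$ and $\|\ell_t\|$ hold by definition. If $p=\infty$, then $bm=G$ and $\ell_t=g_t$, so the other claims are immediate.

For finite $p$, the clipping level is $B=bm=Gm^{1/p}$. The bias is at most
$$\mathbf E[\|g_t\|\mathbf 1\{\|g_t\|>B\}\mid\mathcal F_t]\le G^p/B^{p-1}=b.$$
The second moment is at most $G^2\le\theta^2m$ when $p\ge2$. It is at most $G^pB^{2-p}=b^2m\le\theta^2m$ when $p<2$. ∎

We use the following consequence of the inequality of Freedman (1975). Let a martingale start at zero, with increments bounded by $B$ in absolute value and total conditional variance at most $V$. With probability at least $1-2e^{-L}$, its absolute value never exceeds $\sqrt{2VL}+\frac23BL$.

*Proof of Lemma 9.* Put $c=2^{-12}$. By Lemma 8 and $\|v\|\le\theta\sqrt m$,
$$\eta\|\ell_t-v\|\le2\eta\theta m=2cr/L,\qquad\mathbf E[\|\ell_t-v\|^2\mid\mathcal F_t]\le4\theta^2m.$$
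The first inequality is the bound on the step length. Let
$$X_t=\|x_{t+1}-z\|^2-\|x_t-z\|^2=-2\eta\langle\ell_t-v,x_t-z\rangle+\eta^2\|\ell_t-v\|^2,$$
with $X_t=0$ after an abort. Every query has $\|x_t-z\|\le2r$. Hence
$$|X_t|\le5r\eta\|\ell_t-v\|\le\frac{10cr^2}L,\qquad\sum_{t\le n}\mathbf E[X_t^2\mid\mathcal F_t]\le\frac{100c^2r^4}L.$$
By Freedman's inequality, with probability at least $1-2e^{-L}$, all partial sums of $X_t-\mathbf E[X_t\mid\mathcal F_t]$ have absolute value at most $(\sqrt{200}+40/3)cr^2\le28cr^2$.

For each step that is made,
$$\mathbf E[X_t\mid\mathcal F_t]\le-2\eta\langle\nabla F(x_t)-v,x_t-z\rangle+4\eta r\theta+4\eta^2\theta^2m.$$
Over $n$ steps, the last two terms sum to at most $5cr^2$. The total error on any interval is thus at most $(2\cdot28+5)cr^2\le r^2/64$, which proves (3).

Taking $s=1$ and $t=n+1$ in (3) bounds the left side of (4) by $r^2/(\eta n)=2^{12}\theta r\le\lambda r$. ∎

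## Appendix B: Proof for Section 7.2

*Proof of Lemma 15.* Fix an integer $T$. Consider the internal randomness of the algorithm together with the first $\min\{\tau,T\}$ answers. By the chain rule, the divergence between their laws under $P$ and $P'$ equals
$$\mathbf E_P\sum_{t\le\min\{\tau,T\}}\mathrm{KL}(P_{x_t}\|P'_{x_t}).$$
These data determine the event $E_T=E\cap\{\tau\le T\}$, whose probability under $P'$ is at most $\delta$. By data processing, the divergence is at least $\Pr_P[E_T]\ln(1/\delta)-\ln2$. Letting $T\to\infty$ gives the claim. ∎
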